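# Almost-Convexity and the Degree of Nonlinear Approximation

Claude

*Autonomous unpublished manuscript*

We ask how well a class of functions on the $d$-dimensional cube can be uniformly approximated by a continuously differentiable $n$-parameter family in which, for every continuous target, each stationary point is a best approximation. These are the families having Krabs's almost-convex-property for all targets.

For fixed $d$ we determine the optimal power of $n$ for three scales of classes. For Besov balls with $r>d/p$ the order is $n^{-r/d}$, as for adaptive approximation. For weighted Wiener classes of order $s$ it is $n^{-s/d+o(1)}$, as for linear approximation. For the absolutely convex hull of the truncated $k$th powers of normalized affine functions, $k\geqslant1$, it is $n^{-(k+1)/d+o(1)}$. For $d\geqslant 2$ this lies strictly between the linear and the $n$-term order.

## 1. INTRODUCTION

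Let $I$ be a compact Hausdorff space and let $C(I)$ carry the maximum norm $\|\cdot\|$. A *family with $n$ parameters* consists of an arbitrary nonempty set $Y\subseteq\mathbb R^n$ and a map $\varphi:\hat Y\to C(I)$ on an open set $\hat Y\supseteq Y$. We always assume that the gradient $\nabla\varphi(y,x)$ with respect to $y$ exists and is continuous on $\hat Y\times I$. We write $[\cdot,\cdot]$ and $|\cdot|$ for the Euclidean scalar product and norm. The tangent cone $T(Y,y)$ consists of the limits of sequences $\lambda_i(y_i-y)$ with $\lambda_i>0$, $y_i\in Y$, $y_i\to y$.

Given $f\in C(I)$, let $I^*(\hat y)$ be the set on which $|\varphi(\hat y)-f|$ is maximal. We call $\hat y\in Y$ *stationary* for $f$ if

$$\max_{x\in I^*(\hat y)}(\varphi(\hat y,x)-f(x))\,[\nabla\varphi(\hat y,x),h]\geqslant0\qquad\text{for all}\quad h\in T(Y,\hat y).\tag{1.1}$$

Krabs [13] showed that every best approximation is stationary, and he introduced the almost-convex-property to obtain the converse. For the approximation problem, after his auxiliary variable $\gamma$ is eliminated, this property reads as follows.

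DEFINITION. A family is *almost convex at $f$* if, whenever $y,\hat y\in Y$ and a nonempty closed set $\hat I\subseteq I$ satisfy

$$|\varphi(y,x)-f(x)|<|\varphi(\hat y,x)-f(x)|\qquad\text{for all}\quad x\in\hat I,\tag{1.2}$$

there is an $h\in T(Y,\hat y)$ with

$$(\varphi(\hat y,x)-f(x))\,[\nabla\varphi(\hat y,x),h]<0\qquad\text{for all}\quad x\in\hat I.\tag{1.3}$$

It is *almost convex* if this holds for every $f\in C(I)$.

We ask how much accuracy must be given up to have this property, when the family may be designed freely for the functions at hand. For a bounded set $K\subseteq C(I)$ put

$$\kappa_n(K)=\inf_{(Y,\varphi)}\ \sup_{f\in K}\ \inf_{y\in Y}\|\varphi(y)-f\|,\tag{1.4}$$

where $(Y,\varphi)$ runs through all almost convex families with at most $n$ parameters.

EXAMPLES. (1) Linear spaces are almost convex, so $\kappa_n$ is at most the Kolmogorov width.

(2) Let $U,V$ be finite-dimensional subspaces of $C(I)$, let $Y$ be a nonempty convex subset of $\{(u,v)\in U\times V:v>0\}$, and put $\varphi(u,v)=u/v$. The derivative at $\hat y=(\hat u,\hat v)$ in the direction $y-\hat y$ is $(v/\hat v)(\varphi(y)-\varphi(\hat y))$. Hence these *generalized rational* families are almost convex. If only such families, with $\dim U+\dim V\leqslant n$, are admitted in (1.4), we denote the result by $\rho_n(K)$. Thus $\kappa_n\leqslant\rho_n$.

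On $I=[0,1]^d$ we consider the following classes of real functions.

(a) $\mathcal B^r_{p,q}$ is the unit ball of the Besov space $B^r_q(L_p(I))$, where $0<p,q\leqslant\infty$ and $r>d/p$.

(b) $\mathcal A^s$, $s>0$, consists of the real functions $\sum_{\nu\in\mathbb Z^d}c_\nu e^{2\pi i[\nu,x]}$ with $\sum|c_\nu|(1+|\nu|)^s\leqslant1$. This weighted Wiener class is the periodic analogue of Barron's class [1].

(c) $\mathcal R^k$, $k=1,2,\dots$, is the closed absolutely convex hull of the ridge functions $([\omega,x]-\beta)_+^k$ with $|\omega|=1$, $|\beta|\leqslant2\sqrt d$. This is the usual model class for neural networks with one hidden layer [21].

THEOREM 1.1. *Let the classes be as in* (a)–(c). *There are constants $c,C>0$, depending only on $d$ and on the indices of the class, such that for all $n\geqslant3$*

$$c\,n^{-r/d}\leqslant\kappa_n(\mathcal B^r_{p,q})\leqslant\rho_n(\mathcal B^r_{p,q})\leqslant C\,n^{-r/d},\tag{1.5}$$

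$$n^{-s/d}e^{-C(\log\log n)^2}\leqslant\kappa_n(\mathcal A^s)\leqslant\rho_n(\mathcal A^s)\leqslant C\,n^{-s/d},\tag{1.6}$$

$$n^{-(k+1)/d}e^{-C(\log\log n)^2}\leqslant\kappa_n(\mathcal R^k)\leqslant\rho_n(\mathcal R^k)\leqslant C\,n^{-(k+1)/d}(\log n)^{3(k+1)}.\tag{1.7}$$

*The lower bounds remain valid for families which are only assumed to be almost convex at the members of the class.*

The table compares the exponents of $1/n$ with known ones.

| Class | Linear spaces | Almost convex families | Adaptive or $n$-term approximation |
|---|---|---|---|
| $\mathcal B^r_{p,q}$, $1\leqslant p<2$ | at most $\frac rd-\frac1p+\frac12$ [16] | $\frac rd$ | $\frac rd$ [2, 8] |
| $\mathcal A^s$ | $\frac sd$ | $\frac sd$ | $\frac sd+\frac12$ [6] |
| $\mathcal R^k$, $d\geqslant2$ | at most $\frac{2k+1}{2d}$ [21] | $\frac{k+1}d$ | $\frac{2k+1}{2d}+\frac12$ [20] |

In terms of exponents, almost convex families retain all of the advantage of nonlinearity in the first row, none of it in the second, and part of it in the third.

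Section 2 derives a necessary condition for $\kappa_n(K)$ to be small (Lemma 2.2) and shows that, on a finite abelian group, this condition requires nearly as many parameters as there are points (Theorem 2.4). This is the main step. Section 3 constructs the rational families needed for the upper bounds (Theorems 3.1 and 3.2). Section 4 completes the proof of Theorem 1.1, treats large $d$ (Theorem 4.1), and discusses earlier work.

## 2. NECESSARY CONDITIONS FOR GOOD APPROXIMATION

We first confirm the meaning of the definition. The corresponding result for open $Y$ is in [12], and for a different tangent cone in [3].

LEMMA 2.1. *A family is almost convex if and only if, for every $f\in C(I)$, each stationary point gives a best approximation.*

*Proof.* If $y$ is better than $\hat y$, then (1.2) holds with $\hat I=I^*(\hat y)$, and (1.3) contradicts (1.1).

Conversely, assume (1.2). On $\hat I$ the function $u=\varphi(y)-\varphi(\hat y)$ is nonzero and has the sign of $f-\varphi(\hat y)$. Put $\delta=\min_{\hat I}|u|>0$ and

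$$e=\|u\|\max\{-1,\min\{1,u/\delta\}\}.$$

Then $\|e-u\|\leqslant\|e\|-\delta$. So $\hat y$ is not optimal, and hence not stationary, for the target $\varphi(\hat y)+e$. Since $|e|$ is maximal on $\hat I$, a vector $h$ violating (1.1) for this target satisfies (1.3). ∎

LEMMA 2.2. *Let $0\in K$. Suppose that a family with $n$ parameters is almost convex at every $f\in K$ and approximates every $f\in K$ with an error less than $\varepsilon$. Then there are vectors $u_x\in\mathbb R^n$, $x\in I$, such that for each $f\in K$ some $h\in\mathbb R^n$ satisfies*

$$f(x)\,[u_x,h]>0\qquad\text{whenever}\quad|f(x)|\geqslant2\varepsilon.\tag{2.1}$$

*Proof.* Fix $\hat y\in Y$ with $\|\varphi(\hat y)\|<\varepsilon$ and put $u_x=\nabla\varphi(\hat y,x)$. Given $f\in K$, choose $y\in Y$ with $\|\varphi(y)-f\|<\varepsilon$. We may assume that $\hat I=\{|f|\geqslant2\varepsilon\}$ is nonempty. On this set (1.2) holds and $f-\varphi(\hat y)$ has the sign of $f$. Thus (1.3) gives (2.1). ∎

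The next lemma produces sign patterns which a linear space cannot realize.

LEMMA 2.3. *Let a nonempty set $J$ of at most $N$ points be partitioned into $J_1,\dots,J_M$. Let $W$ be a subspace of $\mathbb R^J$ such that*

$$\sum_{x\in J_b}w(x)^2\leqslant\theta\sum_{x\in J}w(x)^2\qquad\text{for all}\quad w\in W\text{ and all }b,\tag{2.2}$$

*where $0<8\theta\log2N<1$. Then there are signs $\sigma_1,\dots,\sigma_M$ such that no $w\in W$ satisfies $\sigma_bw>0$ on $J_b$ for every $b$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto $W$, and let $1_b$ denote multiplication by the indicator of $J_b$. By (2.2), $1_b\Pi$ has norm at most $\sqrt\theta$, and so has its adjoint $\Pi1_b$. For $q\in\mathbb R^J$ define

$$(Sq)(x)=\Big(\sum_b(\Pi1_bq)(x)^2\Big)^{1/2}.$$

The map $S$ is continuous, positively homogeneous and pointwise subadditive, and

$$|Sq|^2\leqslant\theta\sum_b|1_bq|^2=\theta|q|^2.$$

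We use the iteration of Rubio de Francia [18]. Put $q_0\equiv1$ and $q_{i+1}=Sq_i/(2\sqrt\theta)$. The series $q=\sum_{i\geqslant0}q_i$ converges, and pointwise

$$q\geqslant1,\qquad Sq\leqslant\sum_{i\geqslant0}Sq_i\leqslant2\sqrt\theta\,q.$$

Choose the signs $\sigma_b$ independently and uniformly, and put $v=\sum_b\sigma_b1_bq$. By Hoeffding's inequality, for each $x\in J$,

$$\mathbb P\{|(\Pi v)(x)|\geqslant q(x)\}\leqslant2e^{-1/(8\theta)}<1/N.$$

Hence some choice gives $|\Pi v|<q$ everywhere. Then $v-\Pi v$ has the strict sign $\sigma_b$ on each $J_b$. Since it is orthogonal to $W$, no element of $W$ has the same signs. ∎

We shall use four known results. The norm of a matrix is its operator norm.

(F1) (Forster [9].) Let $N\geqslant n$ vectors in $\mathbb R^n$ be given, any $n$ of which are independent. By a common invertible linear map and individual positive factors they can be transformed into vectors $u_x$ with $\sum_xu_xu_x^T=\mathrm{Id}$ and $|u_x|^2=n/N$.

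(F2) ([22, Theorem 5.1.1].) Independent random positive semidefinite $N\times N$ matrices $X_i$ with $\|X_i\|\leqslant1$ satisfy $\mathbb E\|\sum X_i\|\leqslant2\|\sum\mathbb EX_i\|+\log N$.

(F3) ([22, Theorem 4.1.1].) For symmetric $n\times n$ matrices $A_i$ and independent standard normal variables $\gamma_i$, one has $\mathbb E\|\sum\gamma_iA_i\|\leqslant(2\|\sum A_i^2\|\log2n)^{1/2}$.

(F4) (Maurey and Pisier [17, Theorem 2.2].) Let $F$ be a $C^1$ map with bounded derivative from a Euclidean space into a finite-dimensional normed space. For independent standard normal vectors $\xi,\xi'$, one has $\mathbb E\|F(\xi)-\mathbb EF(\xi)\|\leqslant\frac\pi2\,\mathbb E\|F'(\xi)\xi'\|$.

For a function $f=\sum c_\chi\chi$ on a finite abelian group, expanded in characters, put $\|f\|_A=\sum|c_\chi|$. This norm is submultiplicative.

THEOREM 2.4. *There is an absolute constant $C_0$ with the following property. Let $G$ be an abelian group of order $N\geqslant3$, let $1\leqslant n\leqslant N/(\log N)^{C_0}$, and let vectors $u_x\in\mathbb R^n$, $x\in G$, be given. Then there is a function $f:G\to\mathbb R$ with*

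$$\|f\|_A\leqslant\exp\big(C_0(\log\log N)^2\big)\tag{2.3}$$

*for which no $h\in\mathbb R^n$ satisfies*

$$f(x)\,[u_x,h]>0\qquad\text{whenever}\quad|f(x)|\geqslant1.\tag{2.4}$$

*Proof.* We construct about $\log N$ disjoint subsets of $G$ to which Lemma 2.3 applies, and on which functions of small norm $\|\cdot\|_A$ can take arbitrary signs.

(a) *Choice of constants.* Put $M=\lceil17\log2N\rceil$ and $\tau=4+2\sqrt{2\log2M}$. The sets

$$\Omega_b=\{z\in\mathbb R^M:z_b\geqslant\tau,\ |z_l|\leqslant\tau/2\text{ for }l\ne b\},\qquad b=1,\dots,M,$$

are disjoint. The subset of $\Omega_1$ on which $z_1\geqslant\tau+2$ and $|z_l|\leqslant\tau/2-2$ for $l\neq1$ has distance $2$ from the complement of $\Omega_1$. Hence there is a $C^1$ function $\psi_1:\mathbb R^M\to[0,1]$ with $|\nabla\psi_1|\leqslant1$ which equals $1$ on this subset and vanishes outside $\Omega_1$. Define $\psi_b$ by interchanging the coordinates $1$ and $b$.

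All the $\psi_b$ have the same mean $\alpha$ under the standard normal distribution. A standard normal variable exceeds $\tau/2-2$ in modulus with probability at most $1/M$, so

$$\alpha\geqslant(2\pi)^{-1/2}e^{-(\tau+3)^2/2}(1-1/M)^{M-1}\geqslant M^{-C_1}$$

with an absolute constant $C_1$. Put

$$\eta=\frac{\alpha^2}{36^2M^3},\qquad m=\Big\lceil\frac{2\log N}\eta\Big\rceil,\qquad t=\lceil\log_22M\rceil.$$

The numbers $M$, $1/\eta$ and $m$ are bounded by absolute powers of $\log N$. We can therefore fix $C_0$ so that, for all $N\geqslant3$,

$$(\log N)^{-C_0}\leqslant\eta/4,\qquad2M(16mM)^{t/2}\leqslant\exp\big(C_0(\log\log N)^2\big).\tag{2.5}$$

(b) *Normalization.* Suppose that (2.4) is solvable for every real $f$ satisfying (2.3). Only finitely many sign conditions occur, and all are strict. The supposition therefore survives a small perturbation of the $u_x$. It also survives the transformations in (F1). Thus we may assume that the $N\times n$ matrix $U$ with rows $u_x^T$ satisfies $U^TU=\mathrm{Id}$, and that the orthogonal projection $P=UU^T$ has all diagonal entries equal to $n/N$.

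(c) *Choice of characters.* Take $m$ independent uniformly distributed characters $\chi_i$. Put $e_{2i-1}=\operatorname{Re}\chi_i$ and $e_{2i}=\operatorname{Im}\chi_i$, and let $D_i$ be the diagonal matrix with entries $e_i(x)$. The matrix

$$X_i=D_{2i-1}PD_{2i-1}+D_{2i}PD_{2i}$$

lies between $0$ and $D_{2i-1}^2+D_{2i}^2=\mathrm{Id}$. Its entries are $P_{xx'}\operatorname{Re}\chi_i(x-x')$, so $\mathbb EX_i=(n/N)\,\mathrm{Id}$. By (F2) and (2.5) we can fix the characters so that

$$\Big\|\frac1m\sum_{i=1}^{2m}D_iPD_i\Big\|\leqslant\frac{2n}N+\frac{\log N}m\leqslant\eta.\tag{2.6}$$

(d) *Choice of subsets.* Let $\xi=(\xi_{li})$ be a standard normal vector in $\mathbb R^{M\times2m}$ and put

$$g_l=m^{-1/2}\sum_{i=1}^{2m}\xi_{li}e_i,\qquad g=(g_1,\dots,g_M),\qquad F_b(\xi)=\sum_{x\in G}\psi_b(g(x))\,u_xu_x^T.$$

Since $\sum_ie_i(x)^2=m$, each $g(x)$ is standard normal in $\mathbb R^M$. Hence $\mathbb EF_b=\alpha\,\mathrm{Id}$.

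Fix $b$, and let $H_l$ be the diagonal matrix with entries $(\partial_l\psi_b)(g(x))$. Then $\sum_lH_l^2\leqslant\mathrm{Id}$ and

$$\partial F_b/\partial\xi_{li}=m^{-1/2}U^TH_lD_iU.$$

Diagonal matrices commute, so (2.6) gives, for every $\xi$,

$$\sum_{l,i}\Big(\frac{\partial F_b}{\partial\xi_{li}}\Big)^2=\sum_lU^TH_l\Big(\frac1m\sum_iD_iPD_i\Big)H_lU\leqslant\eta\,\mathrm{Id}.$$

Apply (F4), and then (F3) for fixed $\xi$. As $\log 2n\leqslant M$, we obtain

$$\mathbb E\|F_b-\alpha\,\mathrm{Id}\|\leqslant\frac\pi2\sqrt{2\eta\log2n}\leqslant3\sqrt{\eta M}=\frac\alpha{12M}.$$

By Markov's inequality, each of the conditions

$$\sum_b\|F_b(\xi)-\alpha\,\mathrm{Id}\|\leqslant\alpha/3,\qquad|\xi|^2\leqslant8mM\tag{2.7}$$

fails with probability at most $1/4$. Fix a $\xi$ satisfying both. The sets $J_b=\{x\in G:\psi_b(g(x))>0\}$ are then disjoint and nonempty.

(e) *Conclusion.* On $J=\bigcup J_b$ let $W$ be the space of the functions

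$$w_h(x)=\psi_b(g(x))^{1/2}\,[u_x,h]\quad(x\in J_b),\qquad h\in\mathbb R^n.$$

By (2.7), the sum $\sum_{x\in J_b}w_h(x)^2=[F_bh,h]$ lies between $\frac23\alpha|h|^2$ and $\frac43\alpha|h|^2$. So (2.2) holds with $\theta=2/M$, and $8\theta\log2N<1$. Take the signs $\sigma_b$ of Lemma 2.3 and put

$$f=2\sum_{b=1}^M\sigma_b\,(g_b/\tau)^t.$$

We have $\|g_b\|_A\leqslant\sqrt2\,|\xi|\leqslant4\sqrt{mM}$, so (2.3) follows from (2.5). For $x\in J_b$ we have $g(x)\in\Omega_b$, and therefore

$$\sigma_bf(x)\geqslant2(1-M2^{-t})\geqslant1.$$

A solution $h$ of (2.4) would thus give $\sigma_bw_h>0$ on every $J_b$. This contradicts the choice of the signs. ∎

## 3. CONSTRUCTION OF RATIONAL FAMILIES

From now on $I=[0,1]^d$. For a finite-dimensional space $L\subseteq C(I)$ put

$$a_m(f,L)=\inf\ \max_\Delta\ \min_{l\in L}\|f-l\|_{C(\Delta)}.$$

The infimum is over all partitions of $I$ into at most $m$ closed dyadic cubes $\Delta$ with disjoint interiors. Although the partition depends on $f$, generalized rational families match this error uniformly on a totally bounded class.

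THEOREM 3.1. *If $K\subseteq C(I)$ is totally bounded and $n=m(1+\dim L)$, then*

$$\rho_n(K)\leqslant\sup_{f\in K}a_m(f,L).$$

*Proof.* By passing to arbitrarily fine nets we may assume that $K$ is finite. Let $\varepsilon$ exceed the right-hand side. For each $f\in K$ fix a partition and functions $l_\Delta\in L$ with $|f-l_\Delta|<\varepsilon$ on $\Delta$. Choose $i$ so large that each of these finitely many cubes is a union of dyadic cubes of side $2^{-i}$, and that $|f-l_\Delta|<\varepsilon$ still holds within distance $2^{-i}$ of $\Delta$.

Number the cubes of side $2^{-i}$ as $E_1,\dots,E_Z$, in the lexicographic order of their dyadic addresses. Every larger dyadic cube then consists of consecutive $E_z$. Let $\zeta_z\geqslant0$ be continuous, equal to $1$ on $E_z$, and zero at distance $2^{-i}$ or more from $E_z$. With a number $B>1$ define

$$v_a=\sum_{z=1}^ZB^{az}\zeta_z\quad(0\leqslant a<m),\qquad V=\operatorname{span}\{v_a\},\qquad U=\operatorname{span}\{v_al:l\in L\}.$$

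These spaces do not depend on $f$, and $\dim U+\dim V\leqslant n$.

Let $f\in K$, and let $\Delta_0,\Delta_1,\dots$ be the cubes of its partition in the above order. Let $z_a$ be the least $z$ with $E_z\subseteq\Delta_a$. Put $c_0=1$ and $c_a=c_{a-1}B^{1/2-z_a}$, and consider

$$\frac uv=\frac{\sum_ac_av_a\,l_{\Delta_a}}{\sum_ac_av_a}.$$

The denominator is positive. The value at $x$ is a weighted mean of the numbers $l_{\Delta_a}(x)$, in which the pair $(a,z)$ has weight $c_aB^{az}\zeta_z(x)$.

For fixed $z$, the ratio of $c_aB^{az}$ to $c_{a-1}B^{(a-1)z}$ is $B^{z-z_a+1/2}$. Hence the term with $E_z\subseteq\Delta_a$ exceeds every other term by a factor of at least $B^{1/2}$. So the pairs with $E_z\not\subseteq\Delta_a$ carry at most the fraction $mB^{-1/2}$ of the total weight. The remaining pairs of nonzero weight satisfy $|f(x)-l_{\Delta_a}(x)|<\varepsilon$. Consequently

$$\|f-u/v\|\leqslant\varepsilon+mB^{-1/2}\max_a\|f-l_{\Delta_a}\|.$$

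Since $K$ is finite, the assertion follows by letting $B\to\infty$. ∎

For ridge functions the partition has to follow arbitrary hyperplanes. Here ordinary rational functions can be used.

THEOREM 3.2. *For $f\in\mathcal R^k$ and every integer $R\geqslant2$ there are polynomials $u,v$ of total degree at most $CR(\log R)^3$ such that $v>0$ on $I$ and $\|f-u/v\|\leqslant CR^{-k-1}$. Here $C$ depends only on $d$ and $k$.*

*Proof.* By density and scaling we may assume that $f=\sum c_i(\ell_i)_+^k$ is a finite sum with $\sum|c_i|=1$, where $\ell_i(x)=[\omega_i,x]-\beta_i$ is as in the definition of $\mathcal R^k$. Then $|\ell_i|\leqslant3\sqrt d$ on $I$. Put $\delta=R^{-2}$ and $\operatorname{sgn}0=1$.

(a) For $x,x'\in I$ let $W(x,x')$ be the set of affine functions $\ell$ with

$$\operatorname{sgn}\ell(x)\ne\operatorname{sgn}\ell(x')\qquad\text{and}\qquad|\ell(x)|\geqslant\delta.$$

These sets are Boolean combinations of four half-spaces in the space of affine functions. Their Vapnik–Chervonenkis dimension is therefore bounded in terms of $d$. Give $\ell_i$ the mass $|c_i|$. By the net theorem of Haussler and Welzl [10], there is a set $H$ of at most $CR\log R$ of the $\ell_i$ which meets every $W(x,x')$ of mass greater than $1/R$. We add to $H$ the functions $x_j-a/R$ for $1\leqslant j\leqslant d$ and $a=0,\dots,R$.

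For $x'\in I$ define the polynomial

$$p_{x'}=\sum_{i:\,\ell_i(x')\geqslant0}c_i\ell_i^k.$$

Suppose that $H\cap W(x,x')$ is empty. The added functions force $|x_j-x_j'|\leqslant1/R+\delta$ for each $j$, so $|x-x'|\leqslant2\sqrt d/R$. An index $i$ contributes to $f(x)-p_{x'}(x)$ only if $\operatorname{sgn}\ell_i(x)\neq\operatorname{sgn}\ell_i(x')$. It then contributes $|c_i||\ell_i(x)|^k$ in modulus, and $|\ell_i(x)|\leqslant|x-x'|$. Separating the indices with $|\ell_i(x)|<\delta$, we obtain

$$|f(x)-p_{x'}(x)|\leqslant\delta^k+\frac{|x-x'|^k}R\leqslant CR^{-k-1}.\tag{3.1}$$

(b) We combine these polynomials by means of products of Newman's type [15]. Let $i_0$ be the least integer with $2^{i_0}\delta\geqslant3\sqrt d$. For a positive integer $\lambda$ put

$$\Phi(t)=\prod_{i=0}^{i_0}(t+2^i\delta)^{2\lambda}.$$

For $t\geqslant0$ we have $\Phi(t)>0$ and $0\leqslant\Phi(-t)\leqslant\Phi(t)$. If $\delta\leqslant t\leqslant3\sqrt d$, then one of the numbers $2^i\delta$ lies in $[t,2t]$, whence $\Phi(-t)\leqslant9^{-\lambda}\Phi(t)$.

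At most $(\#H+1)^d$ sign vectors $(\operatorname{sgn}\ell(x'))_{\ell\in H}$ occur for $x'\in I$. Let $X\subseteq I$ contain one point for each of them, and put

$$v_{x'}(x)=\prod_{\ell\in H}\Phi\big(\ell(x)\operatorname{sgn}\ell(x')\big),\qquad v=\sum_{x'\in X}v_{x'},\qquad u=\sum_{x'\in X}v_{x'}p_{x'}.$$

The $v_{x'}$ are nonnegative. For each $x$, one of the values $v_{x'}(x)$ equals $\prod_{\ell\in H}\Phi(|\ell(x)|)>0$. Hence $v>0$, and $v_{x'}(x)\leqslant9^{-\lambda}v(x)$ whenever $H$ meets $W(x,x')$. For all other $x'$ we have (3.1). It follows that

$$\|f-u/v\|\leqslant CR^{-k-1}+2(3\sqrt d)^k(\#H+1)^d\,9^{-\lambda}.$$

Some $\lambda\leqslant C\log R$ makes the last term at most $R^{-k-1}$. The degrees are then at most $k+2\lambda(i_0+1)\#H\leqslant CR(\log R)^3$. ∎

## 4. APPLICATION TO THE THREE CLASSES

We now prove Theorem 1.1. All lower bounds use the family only through Lemma 2.2, which accounts for the last assertion of the theorem.

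*Proof of* (1.5). Place $n+1$ smooth bumps of height $1$ in disjoint cubes whose side is of order $n^{-1/d}$. For a small constant $c'>0$, every signed sum of these bumps, multiplied by $c'n^{-r/d}$, belongs to $\mathcal B^r_{p,q}$. Any vectors $u_x\in\mathbb R^n$ attached to the $n+1$ peaks satisfy a nontrivial relation $\sum\lambda_xu_x=0$. Give the bumps the signs of the $\lambda_x$. Then (2.1) cannot hold with $2\varepsilon=c'n^{-r/d}$, which proves the lower bound.

For the upper bound we recall the known estimate for adaptive partitions [2, 8] with its short derivation. By embedding we may assume $p<\infty$. By [5], each $f\in\mathcal B^r_{p,q}$ is a series of dyadic tensor product B-splines of a fixed degree, whose coefficients at level $l$ have $\ell_p$ quasi-norm at most $C2^{-l(r-d/p)}$. In particular, the class is totally bounded in $C(I)$.

Let $L$ be the corresponding space of polynomials, and let $e(\Delta)$ be the uniform distance of $f$ from $L$ on $\Delta$. On a cube $\Delta$ of level $i$, the levels $l\leqslant i$ sum to an element of $L$. Each level $l>i$ is bounded there by the largest modulus of a coefficient whose B-spline meets $\Delta$, and each such B-spline meets boundedly many cubes of level $i$. Summation over $l>i$ gives

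$$\sum_{\Delta\text{ of level }i}e(\Delta)^p\leqslant C2^{-i(rp-d)}.$$

Let $0<\varepsilon\leqslant1$. Starting from $I$, subdivide a cube whenever $e(\Delta)>\varepsilon$. The number of subdivisions is at most

$$\sum_{i\geqslant0}\min\{2^{id},\,C\varepsilon^{-p}2^{-i(rp-d)}\}\leqslant C\varepsilon^{-d/r}.$$

Thus $a_m(f,L)\leqslant Cm^{-r/d}$, and Theorem 3.1 applies. ∎

*Proof of* (1.6). Partial sums of the Fourier series give the upper bound.

For the lower bound let $Q\geqslant2$ be an integer with $N=Q^d\geqslant3$. Identify $G=(\mathbb Z/Q\mathbb Z)^d$ with the grid $\{0,1/Q,\dots,(Q-1)/Q\}^d$. We claim that

$$\kappa_n(\mathcal A^s)\geqslant\varepsilon:=\tfrac12\big(1+\tfrac12Q\sqrt d\big)^{-s}e^{-C_0(\log\log N)^2}\qquad\text{if}\quad1\leqslant n\leqslant N/(\log N)^{C_0}.\tag{4.1}$$

Otherwise Lemma 2.2 provides vectors $u_x$ for this $\varepsilon$. Let $f:G\to\mathbb R$ be the function which Theorem 2.4 assigns to them. The characters of $G$ are restrictions of exponentials $e^{2\pi i[\nu,x]}$ with $|\nu|\leqslant\frac12Q\sqrt d$. Extend $f$ accordingly and take the real part. This gives an extension $\tilde f$ with $2\varepsilon\tilde f\in\mathcal A^s$. Now (2.1), applied to $2\varepsilon\tilde f$, yields a solution of (2.4), which is a contradiction.

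For given $n\geqslant3$, the condition in (4.1) is met by some $Q\leqslant C(n(\log n)^{C_0})^{1/d}$. This proves the lower bound. ∎

*Proof of* (1.7). The pairs $(u,v)$ in Theorem 3.2 have at most $C(R(\log R)^3)^d$ coefficients. Taking $R$ of order $n^{1/d}(\log n)^{-3}$ gives the upper bound.

The lower bound follows from (1.6) and the inclusion

$$c_k\,d^{-1/2}\mathcal A^{k+1}\subseteq\mathcal R^k,\tag{4.2}$$

where $c_k>0$ depends only on $k$ (cf. [11]). To verify (4.2), fix a smooth function $\zeta$ which is supported in $[-2,2]$ and equals $1$ on $[-1,1]$. Put $w(t)=\zeta(t/\sqrt d)\cos(2\pi|\nu|t+\vartheta)$. Write $\nu=|\nu|\omega$ with $|\omega|=1$. Taylor's formula gives, for $x\in I$,

$$\cos(2\pi[\nu,x]+\vartheta)=\frac1{k!}\int_{-2\sqrt d}^{2\sqrt d}w^{(k+1)}(\beta)\,([\omega,x]-\beta)_+^k\,d\beta.$$

Here $\int|w^{(k+1)}|\leqslant C_k\sqrt d\,(1+|\nu|)^{k+1}$. Summation over $\nu$ proves (4.2). ∎

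Since $C_0$ is absolute, we may also let the dimension grow. The choice $Q=2$ in (4.1), together with (4.2), gives the following result.

THEOREM 4.1. *If $d\geqslant2$ and $1\leqslant n\leqslant2^d/d^{C_0}$, then*

$$\kappa_n(\mathcal A^s)\geqslant e^{-C(\log d)^2}\qquad\text{and}\qquad\kappa_n(\mathcal R^k)\geqslant e^{-C(\log d)^2},$$

*where $C$ depends only on $s$ or on $k$, respectively.*

The papers [3, 12, 13] describe the families for which (1.1) is sufficient. We know of no earlier study of the quantity (1.4). Missing sign patterns are a classical source of lower bounds in approximation theory (Shapiro [19]), and the lower bound in (1.5) is of that kind. Lemma 2.2 has a relative in learning theory: Chornomaz, Moran and Waknine [4] show that an exact reduction of a finite classification problem to convex optimization yields a linear representation of its signs.

The closest predecessor of Theorem 2.4 known to us is due to Forster [9]. He proved that $N^{1/2}$ dimensions are needed to represent the signs of the $N$ Walsh functions. A bound of that size in place of Theorem 2.4 would give only the exponent $2s/d$ in (1.6). The passage from single characters to functions of small norm $\|\cdot\|_A$ is what permits a nearly linear bound.

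As to the upper bounds, DeVore and Yu [7] obtained the order $n^{-r/d}$ on Sobolev classes with rational functions of *degree* $n$, which have on the order of $n^d$ coefficients. In (1.5), $n$ coefficients suffice. The idea of joining local polynomials by a rational partition of unity is found in [7], and the counting of hyperplanes that separate two points is used for ridge functions in [14, 20].

We have not determined the factors of order $n^{o(1)}$ in (1.6) and (1.7), and we make no claim about the numerical conditioning of the bases in Theorem 3.1. The lower bounds rest on the first-order condition (1.1). We do not know whether they persist if one only requires every local best approximation to be a global one.
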